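# Hard-core lattice flux lines with Gaussian columnar and point disorder: no localized Bose glass phase at zero temperature in 2+1 and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Columnar defects pin the flux lines of a superconductor in a Bose glass, a phase with a finite localization length and no gap. We ask whether this phase survives point disorder. We consider hard-core lines on $\mathbb Z^d\times\mathbb Z$ at zero temperature, with jumps in all directions, independent Gaussian column strengths and independent Gaussian point disorder. A ground state is called localized if the energy of an added line segment grows at least linearly with its transverse extent, uniformly in its length. Without point disorder, every Fermi level has a localized ground state with no gap. We prove that for $d\ge2$ and any nonzero point disorder, at almost every Fermi level a localized ground state must be a gapped Mott insulator. For $d=1$ the same holds for states whose localization radius satisfies a logarithmic moment condition. For $d\ge3$, and for $d=2$ under that condition, localized ground states occur at only countably many densities. The proof is not perturbative. It compares two incompatible estimates of how the number of lines responds to a small change of the column strengths. The results concern the threshold field defined by the localization length. They do not determine the macroscopic tilt.

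## I. Introduction

### A. Motivation and earlier work

Flux lines in a type II superconductor with columnar defects behave as the world lines of bosons in a static random potential [1]. At low temperature they form a Bose glass [1, 2]. This phase is localized, like the Mott insulator, but it has no gap and its density varies with the chemical potential. Localization protects the lines against a weak transverse field. In the description of Hatano and Nelson, the threshold field is the temperature divided by the localization length at the Fermi level [3, 4].

Real samples also contain point impurities. Hwa, Nelson and Vinokur argued that these may destabilize the Bose glass, though only at extremely large scales [5]. Devereaux, Scalettar and Zimanyi studied the competition in $1+1$ dimensions and expected the resulting phase to remain localized [6]. In $2+1$ dimensions, Rodriguez argued that a Bose glass is robust to weak point pinning [7]. For one line and one column in $1+1$ dimensions, pinning is known to win [8]. We know of no rigorous result on the stability of the Bose glass at a positive density of lines.

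Krajenbrink, Le Doussal and O'Connell [9] obtained exact results with both kinds of disorder by fixing the tilt and forbidding backward jumps. They left open how much of their picture applies to the model with jumps in both directions. One of their formulas is our starting point.

Consider a single line that spends an average length $\theta$ per column, where the column strengths have a density $\rho$ with upper edge $a_e$. In the localized phase of [9], its energy per column is

$$
-a_e\theta-\int\frac{\rho(a)\,da}{a_e-a}. \tag{1}
$$

The integral is the energy that the line gains from the point disorder by crossing the columns. If many lines fill the best columns, one expects $a_e$ to be replaced by the Fermi level. There $\rho$ does not vanish, and the integral diverges.

This suggests an instability, and it should be stronger in higher dimension. A column at distance $\delta$ in energy from the Fermi level offers a gain of order $\sigma^2/\delta$, where $\sigma^2$ is the variance of the point disorder. Within a distance $L$ one finds $\delta\sim L^{-d}$. The gain $\sigma^2L^d$ then competes with a kink energy proportional to $L$, as in variable-range hopping [1].

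This estimate is not a proof, even for small $\sigma$. The ground state has already used such gains. Nearly degenerate columns share a line, which averages their point disorder, and this can happen on every scale. The proof below needs no description of these shared states.

### B. Aim, model and main results

We work with the full model, in which lines can jump in every direction. Section II compares two localized ground states. Section III defines an integer charge and bounds its sensitivity to the column strengths from below. Section IV uses the point disorder to bound the same sensitivity from above. Section V combines the bounds.

#### 1. Definition of the model

We use the flow representation of flux lines [10]. It gives a zero-temperature version of the two-way model of [9], with a discrete coordinate along the columns.

Vertices are $u=(x,z)\in\mathbb Z^d\times\mathbb Z$. We call $x$ the column and $z$ the layer. We write $|x|$ for the sup norm, $B_L=\{x:|x|\le L\}$, and $[x,z]$ for the vertical edge from $(x,z)$ to $(x,z+1)$.

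A *configuration* $n$ is a divergence-free integer flow on the nearest-neighbour edges whose upward value $n_x(z)$ on each edge $[x,z]$ is $0$ or $1$. We call the $n_x(z)$ occupation numbers. The formal energy is

$$
\kappa\sum_{e\ \mathrm{horizontal}}|n(e)|-\sum_{x,z}\big(w_x(z)-\mu\big)\,n_x(z),
\qquad w_x(z)=a_x+\eta_x(z). \tag{2}
$$

Here $\kappa>0$ is the kink energy and $\mu$ is the Fermi level. The column strengths $a_x\sim\mathcal N(0,\Delta^2)$ and the point disorder $\eta_x(z)\sim\mathcal N(0,\sigma^2)$ are all independent. We write $\omega=(a,\eta)$ and $W=w-\mu$.

The *cost* $c(e)$ of an oriented edge is the change of energy when one unit of flow is added along it:

- A horizontal edge costs $\kappa$ if $n(e)\ge0$, and $-\kappa$ otherwise.
- An upward edge costs $-W$ if it is empty, and $+\infty$ otherwise.
- A downward edge costs $W$ if it is occupied, and $+\infty$ otherwise.

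The cost of a walk is the sum over its edges. A *ground state* is a configuration in which no closed walk has negative cost. By the usual criterion for flows [11], this says that no finite rearrangement lowers the energy.

#### 2. Localization

For a ground state, the *pair energy* $\mathcal E(u,v)$ is the infimum of the costs of walks from $u$ to $v$. It is the energy needed to create a line at $u$ and annihilate it at $v$, with the other lines free to rearrange. It is the zero-temperature counterpart of the logarithm of the one-particle Green function.

Let $h>0$. A ground state is *$h$-localized* if for every $u$ there is a finite $R(u)$ such that

$$
\min\{\mathcal E(u,v),\,\mathcal E(v,u)\}\ \ge\ h\big(|x_v-x_u|-R(u)\big)\qquad\text{for all }v. \tag{3}
$$

We take $R(u)\ge0$ to be the smallest such number and call it the *localization radius*. A ground state is *localized* if it is $h$-localized for some $h$.

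The bound is uniform in $z_v$ because the Green function at the Fermi level is a sum over $z_v$. A transverse field $H$ adds $-H\cdot(x_v-x_u)$ to the cost of a walk, so the supremum of the admissible $h$ is the threshold field in the sense of Hatano and Nelson. If a ground state is not localized, there are arbitrarily weak fields in which the segments starting or ending at some vertex have energy unbounded below.

We show in Section II that, for fixed $\mu$ and $h$, an $h$-localized ground state exists with probability $0$ or $1$. When it exists, its occupation numbers and pair energies are almost surely unique. We then denote it by $n^\mu$ and its density by $r(\mu)=\mathbb E\,n^\mu_0(0)$. We call the Fermi level $\mu$

- *localized* if for some $h$ it is $h$-localized, meaning that an $h$-localized ground state exists almost surely;
- *tempered* if in addition $\mathbb E\log^7(1+R(0,0))<\infty$ for some such $h$;
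- *gapped* if, almost surely, one configuration is a localized ground state throughout a fixed open interval around $\mu$.

A gapped level lies in a Mott plateau, on which the density is constant. A *localized Bose glass phase* is a set of Fermi levels that are localized but not gapped, and that is not Lebesgue-null.

For $\sigma=0$ such a phase is present. The straight lines $n_x(z)=\mathbf 1\{a_x>\mu\}$ form a $\kappa$-localized ground state with $R\equiv0$, and their density is strictly decreasing in $\mu$.

#### 3. Main results

From now on $\kappa,\Delta,\sigma$ are arbitrary positive numbers.

**Theorem 1.**

(a) *If $d\ge2$, Lebesgue-almost every localized Fermi level is gapped. Thus the model (2) has no localized Bose glass phase.*

(b) *If $d=1$, Lebesgue-almost every tempered Fermi level is gapped.*

If the compressibility were infinite, a null set of Fermi levels could still carry an interval of densities. The second theorem excludes this.

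**Theorem 2.**

(a) *If $d\ge3$, the density takes at most countably many values on the localized Fermi levels, and all but countably many of these levels are gapped.*

(b) *If $d=2$, the same holds for the tempered Fermi levels.*

The proof runs as follows. In a localized state, changing finitely many columns changes the number of lines by a well-defined integer $Q$. If $Q$ always vanishes, the possible densities form a countable set. If it does not, changing each $a_x$ in a box of side $L$ by a random amount of size $s=L^{-d+o(1)}$ gives $Q\ne0$ with probability at least $1/4$. But the point disorder can hide such a change over a length of order $s^{-2}$, while the number of lines is already determined by a slab of length $L^{d+1}$. Since $2d>d+1$ for $d\ge2$, this is a contradiction.

Comparing two estimates for the effect of resampling a box is in the spirit of Aizenman and Wehr [12]. The notion of noise sensitivity is due to Benjamini, Kalai and Schramm [13], and we use its subadditivity under Gaussian rotations as in [14].

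## II. Comparison of two ground states

We fix $h>0$. Unless stated otherwise, all ground states below are $h$-localized. Lengths $L,\ell,M,N,Z$ are integers.

### A. Trails

Call $w$ *generic* if it has the following two properties, both of which hold almost surely.

- (G1) No sum $\sum\pm w_x(z)$ over a finite nonempty set of distinct vertical edges lies in $\kappa\mathbb Z$.
- (G2) For every finite set of columns and every $M$, there are infinitely many $z>0$ and infinitely many $z<0$ such that $|w_x(z)|>M$ on all these columns.

Let $n,n'$ be ground states for $(w,\mu)$ and $(w',\mu')$, with $w,w'$ generic. Whenever $(n'-n)(e)>0$, draw that many arrows along $e$. A vertical edge carries at most one arrow. Pair the incoming and outgoing arrows at each vertex. This splits the arrows into *trails*, each of which is closed or doubly infinite.

Put $F(e)=W'-W$ on upward edges, $F(e)=W-W'$ on downward edges, and $F(e)=0$ on horizontal edges. Let $\bar e$ be the reverse of $e$. The definition of the costs gives, for every arrow,

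$$
c(e)+c'(\bar e)\le F(e). \tag{4}
$$

**Lemma 1.**

(a) *If $\gamma$ is a piece of a trail from $u$ to $v$, then*

$$
2h|x_v-x_u|\le h(R+R')+F(\gamma), \tag{5}
$$

*where $R,R'$ are both evaluated at $u$ or both at $v$.*

(b) *A closed trail with $F(\gamma)=0$ has $c(\gamma)=0$ and contains no vertical edge.*

(c) *If an infinite trail is followed forward or backward from any vertex, the partial sums of $F$ are unbounded.*

*Proof.* For (a), sum (4) along $\gamma$, and apply (3) to $\gamma$ in $n$ and to $\bar\gamma$ in $n'$.

For (b), both $c(\gamma)$ and $c'(\bar\gamma)$ are nonnegative, and their sum is at most $0$. So $c(\gamma)=0$. The terms in $\mu$ cancel around a closed trail, so (G1) excludes vertical edges.

For (c), suppose the partial sums from $u$ are bounded by $M$. By (5), the half-trail stays in finitely many columns. By (3) and (4), the partial sums of $c$ lie between $-hR(u)$ and $M+hR'(u)$. Hence the costs of the individual arrows are bounded. But the half-trail is infinite, so it crosses all sufficiently high layers or all sufficiently low layers. This contradicts (G2). ∎

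### B. Locality and uniqueness

**Lemma 2.** *Let $\mu=\mu'$. If $n_x(z)\ne n'_x(z)$, then $w$ and $w'$ differ on some column within distance $\frac12(R+R')(x,z)$ of $x$.*

*Proof.* Take the trail through $[x,z]$. Follow it forward from $(x,z)$ until it first reaches a column on which $w$ and $w'$ differ. Until then $F=0$. By Lemma 1(b,c) it must reach such a column, and (5) bounds the distance. ∎

Taking $w=w'$ shows that the occupation numbers are unique. The horizontal flows need not be unique, but this does not affect the pair energies.

**Lemma 3.** *Suppose $w=w'$ and $n,n'$ have the same occupation numbers, where $\mu\neq\mu'$ is allowed. Then their pair energies, computed at any common Fermi level, agree.*

*Proof.* There are no vertical arrows, so by Lemma 1 all trails are closed and have zero cost. Let $e$ go from $u$ to $v$. If $e$ carries no arrow, then $c'(e)\le c(e)$. If it carries one, the rest of that trail, reversed, is a walk from $u$ to $v$. By (4) its cost in $n'$ is at most $c(e)$. Thus $\mathcal E'\le\mathcal E$, and the opposite inequality follows by symmetry. ∎

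The pairs $(w,n)$ for which $n$ is an $h$-localized ground state form a Borel set. Projections of Borel sets are measurable for the completed probability measure. Hence existence is an event, and by uniqueness $n_x(z)$ and $R(u)$ are translation-covariant random variables. The existence event is invariant under horizontal translations, so it has probability $0$ or $1$.

Define the good event

$$
\mathcal G(L,\ell)=\Big\{R(x,0)\le\max\big(\ell,\tfrac12(|x|-L)\big)\ \text{for all }x\Big\},
\qquad \beta_\mu(L,\ell)=1-\mathbb P(\mathcal G(L,\ell)).
$$

The function $\beta_\mu$ is nondecreasing in $L$. On $\mathcal G(L,\ell)$,

$$
R(x,0)\le\ell\ \text{ on }B_{L+2\ell},
\qquad R(x,0)<\operatorname{dist}(x,B_L)\ \text{ outside }B_{L+\ell}. \tag{6}
$$

The next lemma is proved in the Appendix.

**Lemma 4.**

(a) *Almost surely $R(x,z)=o(|x|)$ for each $z$. For each integer $m\geq1$, $\beta_\mu(mL,L)\to0$ as $L\to\infty$.*

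(b) *If $\mathbb E\log^7(1+R(0,0))\le N$, then for $2\le\ell\le L$,*

$$
\beta_\mu(L,\ell)\le C\big[(L/\ell)^d(\log\ell)^{-7}+(\log L)^{-6}\big],
$$

*where $C$ depends only on $d,\kappa,h,N$.*

### C. Two Fermi levels

Let $\mu_1<\mu_2$ be $h$-localized, with radii $R_1,R_2$ and densities $r_1,r_2$. Put

$$
f_x=n^{\mu_1}_x(0)-n^{\mu_2}_x(0).
$$

Part (b) below plays the role of the Wegner estimate [15].

**Lemma 5.**

(a) *The support of $f$ splits into finite clusters, on each of which $f$ sums to $1$. If $x,y$ are in the same cluster, then $|x-y|\le\frac12(R_1+R_2)(x,0)$.*

(b) *We have $r_1\ge r_2$, and*

$$
\mathbb P\big(f\not\equiv0\text{ on }B_M,\ \ R_1,R_2\le\ell\text{ on }B_M\times\{0\}\big)
\le(r_1-r_2)(2M+2\ell+1)^d. \tag{7}
$$

(c) *If $r_1=r_2$, every $\mu\in(\mu_1,\mu_2)$ is gapped.*

*Proof.* (a) For a piece from $u$ to $v$ of a trail of $n^{\mu_1}-n^{\mu_2}$, we have $F(\gamma)=(\mu_2-\mu_1)(z_v-z_u)$. By Lemma 1(b), a trail with a vertical edge is infinite. It eventually leaves every finite set, so (5) forces $z\to+\infty$ forward and $z\to-\infty$ backward. It therefore uses finitely many edges $[x,0]$, with net flow $1$. Their columns form a cluster. The bound on its size is (5) for a piece with both ends in layer $0$.

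(b) Mark one site in each cluster. By Lemma 4(a), the clusters meeting $B_N$ have diameter $o(N)$. So the number of marks in $B_N$ is $\sum_{B_N}f+o(N^d)$. By the ergodic theorem this is $(r_1-r_2+o(1))|B_N|$, and in particular $r_1\ge r_2$.

If the event in (7) holds for the translate $y+B_M$, there is a mark in $y+B_{M+\ell}$. Counting such $y\in B_N$ and using the ergodic theorem again gives (7).

(c) By (7) with $\ell\to\infty$, the two states have the same occupation numbers. By Lemma 3 they have the same pair energies at each Fermi level, and

$$
\mathcal E^\mu(u,v)=\mathcal E^{\mu_i}(u,v)+(\mu-\mu_i)(z_v-z_u).
$$

Take $i=1$ if $z_v\ge z_u$, and $i=2$ otherwise. Then $n^{\mu_1}$ satisfies (3) at $\mu$ with radius at most $\max(R_1,R_2)$. It even does so with the extra term $\min_i|\mu-\mu_i|\,|z_v-z_u|$ on the right, which is the gap. ∎

## III. The charge of a change of columns

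### A. Definition

Fix an $h$-localized $\mu$. Let $\omega,\omega'$ be two copies of the disorder that agree outside a finite set $\Lambda$ of columns, and let $n,n'$ be their ground states. Define the *charge*

$$
Q(\omega,\omega')=\sum_x\big(n'_x(z)-n_x(z)\big). \tag{8}
$$

By Lemmas 2 and 4(a), only finitely many terms are nonzero.

**Lemma 6.** *The sum (8) does not depend on $z$. If $\omega'$ is obtained from $\omega$ by resampling only the point disorder on $\Lambda$, then $Q=0$ almost surely.*

*Proof.* By Lemma 1(c), an infinite trail cannot stay in one layer forever, in either direction. So the finitely many vertical arrows entering a layer are matched with those leaving it. This proves the first claim.

In the second situation, $Q$ is therefore invariant under vertical translations. Given $a$, the pair $(\eta,\eta')$ is independent and identically distributed over layers. By ergodicity, $Q$ is a function of $a$. Exchanging $\eta$ and $\eta'$ preserves their joint law and reverses the sign of $Q$, so $Q=0$. ∎

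The charge is additive: $Q(\omega,\omega'')=Q(\omega,\omega')+Q(\omega',\omega'')$.

Let $g$ be an independent copy of $a$. Obtain $\omega^{\Lambda,s}$ from $\omega$ by replacing $a_x$ with $a_x\cos s+g_x\sin s$ for $x\in\Lambda$. Define the *sensitivity*

$$
S(\Lambda,s)=\mathbb P\big(Q(\omega,\omega^{\Lambda,s})\ne0\big).
$$

The pair $(\omega,\omega^{\Lambda,s})$ is exchangeable, so its charge has a symmetric law. The pair $(\omega^{\Lambda,t},\omega^{\Lambda,t+s})$ has the same law for every $t$. Additivity then gives

$$
S(\Lambda,s/k)\ge S(\Lambda,s)/k,\qquad k=1,2,\dots \tag{9}
$$

We call $\mu$ *neutral* if $S(\Lambda,\pi/2)=0$ for every finite $\Lambda$. By Lemma 6, resampling all the disorder on finitely many columns then gives $Q=0$.

### B. Neutral levels

Put $b=8^{-d}/25$. Let $\mathcal M_{h,N}$ be the set of $h$-localized $\mu$ such that $\beta_\mu(2L,L)\le b$ for all $L\ge N$.

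**Proposition 7.** *The density takes finitely many values on the neutral levels in $\mathcal M_{h,N}$.*

*Proof.* Otherwise there are two such levels with $0<r_1-r_2\le\frac14(11N)^{-d}$. Let $f$ be as in Section II C, and put $A(M)=\mathbb P(f\not\equiv0\text{ on }B_M)$.

By (6) and (7), $A(4N)\le\frac14+2b\le\frac12$. By ergodicity, $A(M)\to1$. Let $L\ge N$ be the largest integer with $A(4L)\le\frac12$. Then

$$
\tfrac12<A(8L)\le8^dA(L).
$$

Obtain $\omega'$ by resampling the columns in $B_{2L}$. Obtain $\omega''$ by independently resampling the columns outside $B_{2L}$. Then $\omega'$ and $\omega''$ are independent. With probability at least $\frac14 8^{-d}-6b>0$, the following all hold:

- $f(\omega'')\not\equiv0$ on $B_L$;
- $f(\omega')\equiv0$ on $B_{4L}$;
- $\mathcal G(2L,L)$ holds for $\omega,\omega',\omega''$ at both Fermi levels.

On this event, Lemma 2 and (6) give $f(\omega)=f(\omega'')$ on $B_L$, and $f(\omega)=f(\omega')$ outside $B_{3L}$. In particular $f(\omega)$ vanishes on $B_{4L}\setminus B_{3L}$.

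By Lemma 5(a), a cluster of $f(\omega)$ that meets $B_{3L}$ lies in $B_{4L}$, and hence in $B_{3L}$. There is at least one such cluster. Therefore

$$
Q^{\mu_2}(\omega,\omega')-Q^{\mu_1}(\omega,\omega')=\sum_{x\in B_{3L}}f_x(\omega)\ge1.
$$

This contradicts neutrality. ∎

### C. Levels that are not neutral

We first show that distant groups of columns contribute almost independent charges.

**Lemma 8.** *Let $\Lambda\subset B_L$ and $p=S(\Lambda,s)$. Suppose the cubes $y_i+B_{L+2\ell}$, $1\le i\le k$, are disjoint, and $y_i+B_L\subset B_{L'}$. Then $\Lambda'=\bigcup_i(y_i+\Lambda)$ satisfies*

$$
S(\Lambda',s)\ge\max\Big\{kp(1-p)^{k-1},\ \tfrac12\big(1-(1-p)^k\big)\Big\}-(2k+2)\,\beta_\mu(L',\ell). \tag{10}
$$

*Proof.* For each $i$, keep $(a,\eta,g)$ on $y_i+B_{L+2\ell}$ and resample it independently elsewhere. Call the resulting disorder $\omega_i$, and let $\omega_i^s$ be its rotation by $s$ on $y_i+\Lambda$. The charges $Q_i=Q(\omega_i,\omega_i^s)$ are independent and symmetric, and each is nonzero with probability $p$.

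Assume $\mathcal G(L',\ell)$ for $\omega$ and $\omega^{\Lambda',s}$. Assume also the translate by $y_i$ of $\mathcal G(L,\ell)$ for each $\omega_i$ and $\omega_i^s$. These assumptions fail with probability at most $(2k+2)\beta_\mu(L',\ell)$.

Apply Lemma 2 in layer $0$. The states of $\omega$ and $\omega^{\Lambda',s}$ differ only on the cubes $y_i+B_{L+\ell}$. On the $i$-th cube they equal the states of $\omega_i$ and $\omega_i^s$, respectively. The latter two states differ only on that cube. Hence

$$
Q(\omega,\omega^{\Lambda',s})=\sum_iQ_i .
$$

This sum is nonzero if exactly one term is nonzero, which gives the first bound. If the sum vanishes and some term does not, reversing the sign of the first nonzero term makes the sum nonzero. This operation preserves the law, which gives the second bound. ∎

**Proposition 9.** *Suppose $\mu$ is not neutral.*

(a) *For each $0<\alpha<d$ there are $L_j\to\infty$, sets $\Lambda_j\subset B_{L_j}$ and angles $0<s_j\le CL_j^{-\alpha}$ such that $S(\Lambda_j,s_j)\ge\frac14$.*

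(b) *Suppose $d\le2$ and $\mathbb E\log^7(1+R(0,0))<\infty$. Then for all large $j$ there are $2^j\le L_j\le C2^j$, sets $\Lambda_j\subset B_{L_j}$ and angles $0<s_j\le C2^{-dj}$ such that $S(\Lambda_j,s_j)\ge1/(2^{d+1}j)$.*

*Proof.* (a) Use Lemma 8 with

$$
\ell=L,\qquad y_i\in7L\{0,\dots,m-1\}^d,\qquad k=m^d,\qquad L'=7mL.
$$

For fixed $m$, the error term tends to zero as $L\to\infty$. Start from a set with $S(\Lambda,\pi/2)>0$, and take first $m$ and then $L$ large. This gives a finite set $\Lambda_0$ with $S(\Lambda_0,\pi/2)\ge\frac14$.

Now fix a multiple $m$ of $4$ with $m^d/4\ge(7m)^\alpha$. Choose $L_0$ so that $\Lambda_0\subset B_{L_0}$ and the error term is below $\frac1{20}$ for all $L\ge L_0$. If $S(\Lambda,s)\ge\frac14$, then (9) gives $S(\Lambda,4s/k)\ge1/k$. Then (10) gives

$$
S(\Lambda',4s/k)\ge\tfrac12(1-e^{-1})-\tfrac1{20}>\tfrac14 .
$$

Each iteration multiplies $L$ by $7m$ and divides $s$ by $m^d/4$. This proves (a).

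(b) Let $k=2^d$ and $\theta_j=1/(2kj)$. For a large $j_0$, start from $\Lambda_{j_0}=\Lambda_0$, $s_{j_0}=\pi/2$ and $L_{j_0}=2^{j_0}$. Define

$$
\ell_j=\lceil L_j/j^2\rceil,\qquad L_{j+1}=2L_j+2\ell_j+1,\qquad s_{j+1}=s_j/k .
$$

Then $2^j\le L_j\le C2^j$. Obtain $\Lambda_{j+1}$ from Lemma 8, using the $k$ centres whose coordinates are $\pm(L_j+2\ell_j+1)$. By Lemma 4(b), $\beta_\mu(L_{j+1},\ell_j)\le Cj^{-3}$, with $C$ independent of $j_0$.

Suppose $p=S(\Lambda_j,s_j)\ge\theta_j$. The maximum in (10) is then at least $k\theta_j(1-k\theta_j)$. Indeed, its first entry is increasing for $p\le1/k$, and its second exceeds $0.3$ for $p>1/k$. By (9),

$$
S(\Lambda_{j+1},s_{j+1})\ge\theta_j-k\theta_j^2-3Cj^{-3}.
$$

For $j\ge3$ we have $\theta_j-k\theta_j^2-\theta_{j+1}\ge1/(8kj^2)$. So the induction continues if $j_0$ is large. ∎

## IV. Effect of the point disorder

### A. A finite slab determines the charge

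The next lemma says that distant layers cannot change the number of lines if a small shift of the potential leaves the state unchanged nearby.

Let $Z\ge2$. Suppose $\omega,\omega'$ agree outside $B_L$, and $w=w'$ on all edges $[x,z]$ with $-Z\le z<Z$. Let $n,n'$ be their ground states at $\mu$. Let $\mathcal C$ be the cylinder of edges $[x,z]$ with $x\in B_{L+5\ell}$ and $-Z\le z<Z$.

**Lemma 10.** *Let $n^+,n^-$ be ground states, in generic disorder, whose potentials equal $W+\varepsilon_+$ and $W-\varepsilon_-$ on $\mathcal C$, where $3h\ell\le\varepsilon_\pm Z\le6h\ell$. Suppose that*

1. *$\mathcal G(L,\ell)$ holds for $n,n',n^+,n^-$;*
2. *$n^\pm_x(0)=n_x(0)$ for all $x\in B_{L+2\ell}$.*

*Then $Q(\omega,\omega')=0$.*

*Proof.* Put $D_x=n_x(0)-n'_x(0)$. By Lemma 2, $D$ is supported in $B_{L+\ell}$.

Consider the trails of $n^+-n'$. This flow equals $D_x$ on $[x,0]$ for $x\in B_{L+2\ell}$. Within the cylinder, $F$ is $\varepsilon_+$ times the increment of $z$.

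Take $x$ with $D_x\ne0$. Follow its trail forward from $(x,0)$, stopping at the first visit to layer $Z$ or $-Z$. As long as it has used only vertical edges of $\mathcal C$, its position $(y,z)$ satisfies

$$
2h|y-x|\le2h\ell+\varepsilon_+z
$$

by (5). So $|y-x|\le4\ell$ and $z>-Z$. The trail therefore cannot leave through the side or the bottom of the cylinder. By Lemma 1(b) it cannot close up inside. Hence it reaches layer $Z$. In the same way, followed backward, it reaches layer $-Z$.

The resulting piece has net flow $1$ through the edges $[y,0]$. By (5), all the columns $y$ where it uses such an edge are within $\ell$ of $x$. They thus lie in $B_{L+2\ell}$, and so in the support of $D$. Two such pieces are equal or share no arrow. Hence $\sum_xD_x\ge0$.

The same argument for $n'-n^-$ gives $\sum_xD_x\le0$. ∎

### B. Hiding a change of the columns

**Lemma 11.** *Let $0<s\le1$ and $Z=\lfloor\sigma^2/(2\Delta^2s^2)\rfloor\ge2$. For each finite $\Lambda$ there are two copies $\omega,\omega'$ of the disorder, equal outside $\Lambda$, such that $w=w'$ for $-Z\le z<Z$ and*

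$$
\mathbb P\big(Q(\omega,\omega')\ne0\big)=S(\Lambda,s).
$$

*Proof.* For $x\in\Lambda$, write $a_x=m_x+\xi_x$, where $m_x$ is the conditional mean of $a_x$ given $(w_x(z))_{-Z\le z<Z}$. The Gaussian variable $\xi_x$ is independent of these values of $w$. Its variance is

$$
v=(\Delta^{-2}+2Z\sigma^{-2})^{-1}\ge\tfrac12\Delta^2s^2\ge\Delta^2(1-\cos s).
$$

By rotating $\xi_x$ with an independent copy, we obtain $\xi'_x$ with the same variance and with $\mathbb E(\xi_x-\xi'_x)^2=2\Delta^2(1-\cos s)$. Put $a'_x=m_x+\xi'_x$, and put $\eta'_x(z)=w_x(z)-a'_x$ for $-Z\le z<Z$. Leave all other variables unchanged.

Then $\omega'$ has the law of $\omega$. The pair $(a,a')$ has the law of $a$ and its rotation by $s$ on $\Lambda$.

Let $\eta''$ equal $\eta$ outside $\Lambda$ and be resampled independently on $\Lambda$. By Lemma 6 and additivity,

$$
Q(\omega,\omega')=Q\big((a,\eta''),(a',\eta'')\big).
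$$

Since $\eta''$ is independent of $(a,a')$, the right side is nonzero with probability $S(\Lambda,s)$. ∎

### C. Upper bounds on the sensitivity

**Proposition 12.** *There is $s_0>0$ such that the following hold for $0<s\le s_0$, $1\le\ell\le L$ and $\Lambda\subset B_L$. The constants do not depend on $s,\ell,L,\Lambda$.*

(a) *For every $h$-localized $\mu$,*

$$
S(\Lambda,s)\le C\sqrt{\beta_\mu(L,\ell)}\qquad\text{whenever } s^2\ell^2L^d\le1. \tag{11}
$$

(b) *Let $\mathcal M$ be any set of $h$-localized levels. For all $\mu\in\mathcal M$ outside a Lebesgue-null set,*

$$
S(\Lambda,s)\le C_\mu\,s^2\ell L^d+4\sup_{\mu'\in\mathcal M}\beta_{\mu'}(L,\ell). \tag{12}
$$

*Proof.* Take $\omega,\omega'$ and $Z$ from Lemma 11, and put $\varepsilon=3h\ell/Z\le C\ell s^2$. We apply Lemma 10 with two different choices of $n^\pm$.

(a) Add $\pm\varepsilon$ to the point disorder on $\mathcal C$. The shifted law has a density with respect to the original law. The second moment of this density is

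$$
\exp\big(2Z\,|B_{L+5\ell}|\,\varepsilon^2/\sigma^2\big)\le\exp(Cs^2\ell^2L^d)\le e^C .
$$

So the shifted disorders almost surely are generic and have $h$-localized ground states $n^\pm$ at $\mu$. By the Cauchy–Schwarz inequality, condition 1 of Lemma 10 fails with probability at most $C\sqrt{\beta_\mu(L,\ell)}$.

Condition 1 implies condition 2. Indeed, suppose a trail of $n^\pm-n$ uses $[x,0]$ with $x\in B_{L+2\ell}$, and follow it from $(x,0)$. While it stays in $B_{L+5\ell}$, the partial sum of $F$ at height $z$ is $\pm\varepsilon\max(-Z,\min(z,Z))$. This has absolute value at most $3h\ell$.

By (5), the trail stays within $5\ell/2$ of $x$, so it never leaves $B_{L+5\ell}$. It is therefore closed with $F=0$, or infinite with bounded partial sums. Lemma 1 excludes both. This proves (11).

(b) By Lemma 5(b), $r$ is monotone on $\mathcal M$. Extend it to a monotone function on $\mathbb R$. Outside a null set, each $\mu\in\mathcal M$ is a point of differentiability of this function and a point of outer Lebesgue density $1$ of $\mathcal M$.

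For such a $\mu$ and all small $\varepsilon$, there are $\varepsilon_\pm\in[\varepsilon,2\varepsilon]$ such that $\mu-\varepsilon_+$ and $\mu+\varepsilon_-$ belong to $\mathcal M$. Their densities differ from $r(\mu)$ by at most $C_\mu\varepsilon$. Let $n^\pm$ be the ground states at these two levels, in the disorder $\omega$.

Condition 1 fails with probability at most $4\sup_{\mathcal M}\beta_{\mu'}(L,\ell)$. By (6) and (7), the probability that condition 1 holds and condition 2 fails is at most $C_\mu\varepsilon L^d$. This proves (12) for small $\varepsilon$. Otherwise $\ell s^2$ is bounded below, and (12) holds after increasing $C_\mu$. ∎

## V. Proof of the theorems

Decreasing $h$ to $h'$ preserves localization and multiplies $R$ by at most $h/h'$. So we may take $h$ rational. By Lemma 4(a), the localized levels are the union of the countably many sets $\mathcal M_{h,N}$. Likewise, the tempered levels are the union of the subsets $\mathcal M'_{h,N}\subset\mathcal M_{h,N}$ on which $\mathbb E\log^7(1+R(0,0))\le N$.

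In each of the four cases we show that the relevant levels are neutral. Suppose that $\mu$ is not neutral.

### A. Cases without a moment condition

*Theorem 1(a), $d\ge2$.* Let $\mu\in\mathcal M_{h,N}$ lie outside the null set of Proposition 12(b). Choose $\frac{d+1}2<\alpha<d$. Proposition 9(a) and (12), with $\ell=L=L_j$, give

$$
\tfrac14\le S(\Lambda_j,s_j)\le CL_j^{\,d+1-2\alpha}+4b .
$$

This is false for large $j$.

*Theorem 2(a), $d\ge3$.* Let $\mu$ be any localized level, and choose $\frac{d+2}2<\alpha<d$. Then $s_j^2L_j^{d+2}\to0$. So (11) and Lemma 4(a) give the contradiction

$$
\tfrac14\le S(\Lambda_j,s_j)\le C\sqrt{\beta_\mu(L_j,L_j)}\to0 .
$$

### B. Marginal cases

Here we use Proposition 9(b), with $\ell_j=\lceil L_j/j^2\rceil$. By Lemma 4(b), $\beta_{\mu'}(L_j,\ell_j)=O(j^{-3})$ uniformly over $\mu'\in\mathcal M'_{h,N}$.

*Theorem 1(b), $d=1$.* Let $\mu\in\mathcal M'_{h,N}$ lie outside the null set of Proposition 12(b). Since $s_j^2\ell_jL_j=O(j^{-2})$, the bound (12) gives $S(\Lambda_j,s_j)=O(j^{-2})$. This contradicts $S(\Lambda_j,s_j)\ge1/(4j)$.

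*Theorem 2(b), $d=2$.* Let $\mu$ be any tempered level. Since $s_j^2\ell_j^2L_j^2=O(j^{-4})$, the bound (11) applies and gives $S(\Lambda_j,s_j)=O(j^{-3/2})$. This contradicts $S(\Lambda_j,s_j)\ge1/(8j)$.

### C. From neutrality to a gap

We have shown that almost all levels in Theorem 1, and all levels in Theorem 2, are neutral.

By Proposition 7, the density takes finitely many values on the neutral levels in each $\mathcal M_{h,N}$. Among the levels with a given value, all but at most two lie strictly between two others. These are gapped by Lemma 5(c). Taking the countable union over $h$ and $N$ proves both theorems. ∎

## VI. Conclusion

For hard-core lattice lines at zero temperature with Gaussian disorder, the localized Bose glass phase is present at $\sigma=0$. It is absent at every $\sigma>0$ in $2+1$ and higher dimensions. At almost every Fermi level outside the Mott plateaus, the threshold field defined by the localization length is zero.

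In $1+1$ dimensions the same conclusion holds for tempered states, which include those whose localization radius has an exponential or a power-law tail. The two bounds on the sensitivity have the same exponent in this dimension. This agrees with the logarithmic divergence suggested by (1), and with the weak instability proposed in [5].

Several questions remain open.

- **Macroscopic tilt.** We have not proved that every nonzero transverse field produces a nonzero macroscopic tilt. The pair energy in (3) allows line ends at different heights, as when lines can enter and leave through a lateral surface. We have not shown that the resulting threshold equals the thermodynamic one in the presence of point disorder.
- **Wandering.** The theorems do not say whether individual lines wander without bound.
- **Plateaus.** For unbounded column strengths, rare-region arguments [2, 16] suggest that there are no Mott plateaus at all. We have neither proved nor used this.
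- **Other models.** Positive temperature, a continuous $z$ coordinate, non-Gaussian disorder and long-range interactions are not treated.

## Appendix: The localization radius

We prove Lemma 4. A horizontal step costs at most $\kappa$. Hence $R(\cdot,z)$ is Lipschitz with constant $K=1+d\kappa/h$.

(a) Fix $z$ and $0<\delta<1$. Choose $M$ with $\mathbb P(R(0,z)>M)<(\delta/2)^d$. By the ergodic theorem, for all large $|x|$ the cube $B_{2|x|}$ contains too few sites with $R>M$ to fill a cube of radius $\delta|x|$. So some site within $\delta|x|$ of $x$ has $R\le M$, and

$$
R(x,z)\le M+K\delta|x| .
$$

Since $\delta$ is arbitrary, $R(x,z)=o(|x|)$.

It follows that, almost surely for all large $L$, we have $R(x,0)\le L$ on $B_{2mL}$ and $R(x,0)\le|x|/4$ outside it. These two bounds imply $\mathcal G(mL,L)$.

(b) Cover $B_{2L}$ by $C(L/\ell)^d$ cubes of radius $\lfloor\ell/(2K)\rfloor$, and require $R\le\ell/2$ at their centres. For each $i\ge1$, cover $B_{2^{i+1}L}$ by $C$ cubes of radius $\lfloor2^iL/(8K)\rfloor$, and require $R\le2^iL/8$ at their centres. By the Lipschitz bound, these requirements imply $\mathcal G(L,\ell)$.

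Markov's inequality gives $\mathbb P(R>t)\le N\log^{-7}(1+t)$. The union bound then gives

$$
\beta_\mu(L,\ell)\le C(L/\ell)^d(\log\ell)^{-7}+C\sum_{i\ge1}(i+\log L)^{-7}.
$$

The last sum is $O((\log L)^{-6})$. ∎
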